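# Solving the Linear $Q^*/V^*$ Problem with Subquadratic, but Necessarily Superlinear, Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with a generative model in a finite discounted Markov decision process whose optimal value functions $Q^*$ and $V^*$ lie in known subspaces of total dimension $D$. The corresponding bandit problem takes $\widetilde O(D/\epsilon^2)$ samples, whereas existing guarantees for reinforcement learning are at least quadratic in $D$. We show that neither exponent is correct. Algorithmically, we treat the Bellman equations as a system whose residual can be compressed at every scale. This gives $\widetilde O(D^{3/2}/\epsilon^2)$ samples with polynomial dependence on the horizon, and a nearly optimal bound for fixed discount once $\epsilon\le D^{-1/2}$. In the other direction, for every discount factor and every $\delta>0$, some instances require $D^{5/4-\delta}/\epsilon$ samples. This holds already when the states are tabular and $Q^*(s,\cdot)$ is linear in a few known action features.

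## 1 Introduction

Consider a Markov decision process (MDP) with $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. Put $N=SA$ and $H=1/(1-\gamma)$. A query to the *generative model* at a pair $p=(s,a)$ returns a reward in $[-1,1]$ with mean $r(p)$ and a next state drawn from $P_p$. The optimal values $(Q^*,V^*)$ are the unique solution of
$$Q(p)=r(p)+\gamma P_pV,\qquad V(s)=\max_aQ(s,a).\tag{1}$$
In the *linear $Q^*/V^*$ problem* (Du et al., 2021), the learner knows subspaces $\mathcal Q\ni Q^*$ and $\mathcal V\ni V^*$ of total dimension $D$. Given $\epsilon\in(0,1]$, it must return $\widehat Q$ with $\|\widehat Q-Q^*\|_\infty\le\epsilon$ with probability at least $3/4$. The greedy policy of $\widehat Q$ is then $2H\epsilon$-optimal.

A basic special case is the *action-feature model*, in which $Q^*(s,a)=\langle w_s,\psi(a)\rangle$ for a known map $\psi$ into $\mathbb R^d$. Taking $\mathcal V=\mathbb R^S$ gives $D\le S(d+1)$. This model describes large action sets equipped with embeddings, such as item catalogues or joint actions with additive values.

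For linear bandits with $N$ arms, optimal design gives $O(D\log N/\epsilon^2)$ samples (Lattimore and Szepesvári, 2020). Tabular MDPs also cost a number of samples nearly linear in the number of unknown values (Azar et al., 2013). For linear $Q^*/V^*$, Du et al. (2021) proved a bound cubic in $D$, in the episodic online setting. Sharper analyses use Bellman completeness (Jin et al., 2021) or resets (Mhammedi et al., 2024). They pay at least the product of a structural complexity and a log-covering number, which is $D^2$ or more here.

When only $Q^*$ is linear, exponential lower bounds hold (Weisz et al., 2021; Wang et al., 2021). Those instances have at least as many states as the queries they force, so they do not exclude a bound linear in $S$. Linear scaling in $S$ is also the aim of work on low-rank $Q^*$, where $\psi$ is unknown. It has been achieved for small $\gamma$ (Shah et al., 2020) and under additional structure (Sam et al., 2023; Stojanovic et al., 2024). The lower bound of Sam et al. forbids the learner to query one of the pairs. These results leave a basic question: *when both optimal value functions are linear, do $\widetilde O(D)\,\mathrm{poly}(H,1/\epsilon)$ samples suffice, and if not, are $D^2$ needed?*

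**Contribution.** We answer both parts in the negative. First, $\widetilde O(H^6D^{3/2}/\epsilon^2)$ samples suffice. Second, for fixed $\gamma$ the bound improves to $D^{o(1)}\,\widetilde O(D/\epsilon^2+D^{3/2}/\epsilon)$, which is nearly optimal for $\epsilon\le D^{-1/2}$. Third, every algorithm needs $S^{5/4-\delta}/\epsilon$ samples in an action-feature model with $d\le S^\delta$. To our knowledge, these are the first subquadratic upper bound and the first superlinear lower bound when $N$ is polynomial in $D$. We do not determine the exact exponent in $[5/4,3/2]$.

Section 2 develops the algorithm, and Section 3 states the sample complexity bounds. Section 4 constructs the hard instances, and Section 5 concludes. All proofs are in the supplementary materials.

**Notation.** We write $[m]=\{1,\dots,m\}$. Entropy and mutual information, in nats, are $\mathrm{Ent}$ and $I$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\widetilde O$ hides polynomial factors in $\log(2NH/\epsilon)$ and in the number of phases $T$ introduced below.

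## 2 Algorithm

We first rewrite (1) around an estimated model and explain how its residual is controlled. We then give the algorithm.

### 2.1 Reformulation, obstacle and remedy

By randomized rounding we may assume that rewards are $\pm1$. For now, let the MDP $M$ be drawn from a known, finitely supported prior on admissible instances. Given a history $\mathcal H$, let $(\bar r,\bar P)$ be the posterior mean of $(r,P)$. Define the *residual*
$$e=Q^*-\bar r-\gamma\bar PV^*.\tag{2}$$
Let $\Phi(x)$ be the optimal action-value function for rewards $\bar r+x$ and kernel $\bar P$. The Bellman operator is a $\gamma$-contraction, so
$$Q^*=\Phi(e),\qquad \|\Phi(x)-\Phi(x')\|_\infty\le H\|x-x'\|_\infty.\tag{3}$$
It therefore suffices to make $e$ uniformly small and return $\Phi(0)$.

Given $\mathcal H$, the vector $e$ lies in a fixed subspace of dimension at most $D+1$. Ignoring $H$ and logarithms, $n$ queries make every second moment $\mathbb E\,e(p)^2$ at most $D/n$. A few equations may still be badly violated. Passing to the maximum norm costs another factor $D$, which gives the quadratic bound.

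**Compress the violations.** At accuracy $\alpha$, such a residual can be described with about $D^2/(n\alpha^2)$ nats. By (3), so can $Q^*$. Later queries can be aimed at this shorter description.

**Definition 1.** A *summary of accuracy $a$* is a function $Z\in\mathbb R^N$ of $(M,\mathcal H)$ with $\|Z-Q^*\|_\infty\le a$ almost surely. Its *cost* is $\mathrm{Ent}(Z\mid\mathcal H)$.

Extending the history preserves accuracy and cannot increase cost. Two instances with the same summary have values within $2a$ of each other. Hence
$$\|e-\mathbb E[e\mid Z,\mathcal H]\|_\infty\le4a.\tag{4}$$

**Control the fine scales by chaining.** The details of $V^*$ omitted from $Z$ may be correlated with the unknown kernel. We expand $V^*$ along summaries of geometrically decreasing accuracy $\alpha$. The increment at scale $\alpha$ contributes $\alpha^2$ times its cost, and this product is about $D^2/n$ at every scale.

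### 2.2 Algorithm details

Let $J=\lceil\log_2(Hn)\rceil$, $\alpha_j=2^{-j}H$ and $a_i=(5H)^{i-2}a$. Below, $e$ and $\Phi$ always refer to the current history.

> **Algorithm 1.** *Input:* a prior, a number of phases $T\ge2$, a budget $n$ per phase, and an accuracy $a\le1$.
> 1. Let $Z_1$ be a point nearest to $Q^*$ in a $(1/n)$-net of $\{Q\in\mathcal Q:\|Q\|_\infty\le H\}$ of size at most $(3Hn)^D$.
> 2. Run Query on the target $Z_1$ with weight 1.
> 3. Set $U_0=0$ and $U_j=\Phi(\mathrm{Compress}(e,\alpha_j/H))$ for $j\in[J]$. Set $Z_2=\Phi(\mathrm{Compress}(e,a/H))$.
> 4. For $i=2,\dots,T$:
>    - Run Query on $Z_i$ with weight 2, together with the targets $(Z_i,U_{j-1},U_j)$, $j\in[J]$, with weights $18\alpha_j^2$.
>    - Set $X_i=\mathbb E[e\mid Z_i,\mathcal H]$. If $i<T$, set $Z_{i+1}=\Phi(\mathrm{Compress}(X_i,a_i))$.
> 5. Return $\Phi(0)$.

**Querying.** Given targets $W_j$ with weights $w_j$, the *score* of a pair $p$ is $\sum_jw_jI(W_j;Y_p)$. Here $Y_p$ is a fresh observation at $p$, and information is computed under the current posterior. Query repeatedly samples a pair of largest score and stops at the time given by Lemma 2.

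**Compressing.** $\mathrm{Compress}(X,\alpha)$ is the quantization of $X$ from Lemma 3, under the current posterior. By (3) and (4), $U_j$ has accuracy $\alpha_j$, and $Z_i$ has accuracy $a_i$ for $i\ge2$. The algorithm uses only the posterior laws of these summaries. It never needs their values at the true MDP.

**Removing the prior.** The minimax theorem turns Algorithm 1 into a randomized algorithm that works for every instance. This step uses no samples. We make no claim of computational efficiency.

**Remark 1.** The information-theoretic viewpoint follows Russo and Van Roy (2016). Quantized targets appear in Dong and Van Roy (2018), and the passage from priors to worst-case bounds in Bubeck et al. (2015). Asadi et al. (2018) introduced chaining of mutual information. The new step is to compress the Bellman residual and feed the result into later phases.

## 3 Sample Complexity

We begin with known transitions, where a standard argument gives the linear rate.

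### 3.1 Known transition case

**Theorem 1.** *If $P$ is known, then $O(H^2D\log(2N)/\epsilon^2)$ queries suffice.*

In this case $r=Q^*-\gamma PV^*$ lies in a known subspace, so the problem is a linear bandit. Any superlinear cost must therefore come from the unknown transitions.

### 3.2 Unknown transition case

**Theorem 2.** *For every integer $T\ge2$, the linear $Q^*/V^*$ problem can be solved with*
$$\widetilde O\Big((5H)^{2T+2}\frac{D^{1+1/T}}{\epsilon^2}+(5H)^{T+1}\frac{D^{3/2}}{\epsilon}\Big)$$
*queries. In particular, $\widetilde O(H^6D^{3/2}/\epsilon^2)$ queries suffice.*

**Remark 2.** For fixed $\gamma$, taking $T\approx\sqrt{\log D}$ gives $D^{o(1)}\widetilde O(D/\epsilon^2+D^{3/2}/\epsilon)$. Estimating $\Theta(D)$ unrelated mean rewards already takes $\Omega(D/\epsilon^2)$ queries. The bound is thus nearly optimal for $\epsilon\le D^{-1/2}$.

The next theorem shows that a superlinear term of order $1/\epsilon$ cannot be avoided.

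**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1/4)$. There is $\epsilon_0>0$ such that the following holds for all sufficiently large $S$ and all $\epsilon\in[1/S,\epsilon_0]$. There is an action-feature model with $S$ states, $A\le S^4$ and $d\le S^\delta$ in which every algorithm making at most*
$$S^{5/4-\delta}/\epsilon$$
*queries succeeds with probability at most $1/10$ on some instance. The same holds if the task is only to find a policy that is $\epsilon$-optimal at one given state.*

**Remark 3.** Here $D\le2S^{1+\delta}$, so the lower bound is at least $D^{5/4-3\delta}/\epsilon$. Since $\delta$ is arbitrary, no bound of the form $S\cdot\mathrm{poly}(d,H,1/\epsilon,\log N)$ can hold.

## 4 Hard Instances

As in Weisz et al. (2021) and Wang et al. (2021), one secret action $\theta$ amplifies values that the other actions merely pass on. With far fewer states than actions, our amplifier satisfies (1) only up to an error of about $\epsilon/\sqrt S$. We cancel this error by tilting the transitions along a hidden sign vector, in the manner of Paninski (2008). The signs are stored in state values from which the learner cannot extract enough to see the tilt.

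In this section and in the proof of Theorem 3, implicit constants depend on $\gamma$ and $\delta$.

### 4.1 Parameters and features

Let $k=\lceil12/\delta\rceil$, and let $c_1,\dots,c_k$ solve the Vandermonde system
$$\sum_{h=1}^kc_h(h/k)^u=u,\qquad u=0,\dots,k-1.\tag{5}$$
Fix an integer $\ell\ge\max\{2k,\,32\gamma^{-2}\sum_h|c_h|\}$. Put $\epsilon_0=1/(6\ell+12)$ and $\eta=3\epsilon$.

Let $B=2^t$ and $K=B^2$. The construction uses $O(K\log K)$ states. We take $K=\Theta(S/\log S)$ and pad with absorbing states of value zero. Choose a prime $q\in[K^{\delta/4},2K^{\delta/4}]$ and set
$$n=\Big\lfloor\frac{K^{5/4}}{q^2\epsilon}\Big\rfloor,\qquad\tau=\Big\lceil\frac{qn}K\Big\rceil,\qquad\alpha=\frac1{q\sqrt\tau}.\tag{6}$$
For large $S$ we have $n\ge S^{5/4-\delta}/\epsilon\ge K$, $q^k\ge K^3$ and $n=o(q^k)$.

Call the elements of $\Gamma=[\ell]\times\mathbb F_q$ *cells*. There are two kinds of actions.

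- A *codeword* $a\subset\Gamma$ is the graph of a polynomial of degree less than $k$. Its feature is $(\mathbf 1_a,0)$. Distinct codewords share at most $k-1$ cells.
- A *free action* is a cell $z$. Its feature is $(0,\mathbf 1_{\{z\}})$.

Thus $d=2\ell q\le S^\delta$ and $A=q^k+\ell q\le S^4$. The secret $\theta$ is a uniformly random codeword.

The state $\bot$ is absorbing and has reward zero. A *gate* is a state with zero rewards at which some free actions have prescribed transitions and all other actions lead to $\bot$. All state values below are nonnegative, so a gate computes $\gamma$ times a maximum of averages. A *max-tree* is a tree of at most $kB$ gates, of fan-in at most $q$, with $B$ inputs at depth exactly $k$. It computes $\gamma^k$ times their maximum.

### 4.2 Storing the signs

Draw independently and uniformly:

- signs $\sigma_u$ for $u\in\{\pm1\}^t$;
- a bijection $\pi:[B]\to\{\pm1\}^t$;
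- positions $j_b\in[B]$ for $b\in[B]$;
- addresses $u_{i,1},\dots,u_{i,k}\in\{\pm1\}^t$ for $i\in[K]$.

Block $b$ holds the word $w_b=(\pi(b),\sigma_{\pi(b)})\in\{\pm1\}^{t+1}$. Put $\zeta_i=\prod_{h=1}^k\sigma_{u_{i,h}}$. Below, $g\in[t+1]$ and $y\in\{\pm1\}$.

1. At a *leaf* $(b,g,y,j)$, with $j\in[B]$, every action gives a $\pm1$ reward and leads to $\bot$. The mean is $\alpha$ if $j=j_b$ and $y=w_b(g)$, and zero otherwise.
2. The *bit state* $(b,g,y)$ is the root of a max-tree over the leaves $(b,g,y,\cdot)$.
3. The *comparison gate* $(b,w)$, with $w\in\{\pm1\}^{t+1}$, moves to the bit state $(b,g,w(g))$ for a uniform $g$.
4. The *slot* $w=(u,y)$ is the root of a max-tree over the comparison gates $(\cdot,w)$.
5. The *parity gate* $(i,y)$ has one action for each sign pattern $(y_1,\dots,y_k)$ with product $y$. That action moves to the slot $(u_{i,h},y_h)$ for a uniform $h$.

Lemma 5 shows that the parity gate has value
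$$V^*(i,y)=v_0+v_1y\zeta_i,\qquad v_1=\frac{\gamma^{2k+2}\alpha}{2k(t+1)},\tag{7}$$
where $v_0\in[0,\alpha]$ is deterministic.

### 4.3 Hiding the optimal action

Let $\nu$ be the law of a set $x\subset\Gamma$ that contains each cell independently with probability $1/\ell$. For a codeword $a$ and $h\in[k]$, define $\nu_{a,h}$ in the same way, except that each cell of $a$ is absent with probability $(h/k)(1-1/\ell)$. The density $f_{a,h}=d\nu_{a,h}/d\nu$ is at most $\ell^\ell$. With $p_0=(1-1/\ell)^\ell\ge1/4$,
$$\nu_{a,h}(x\cap\theta=\emptyset)=p_0(h/k)^{|a\cap\theta|}.$$
By Hoeffding's inequality and a union bound, we can fix sets $x_1,\dots,x_K$ such that, for all $a,\theta,h$,
$$\Big|\frac1K\sum_if_{a,h}(x_i)-1\Big|\le\rho,\qquad\Big|\frac1K\sum_{i:\,x_i\cap\theta=\emptyset}f_{a,h}(x_i)-p_0(h/k)^{|a\cap\theta|}\Big|\le\rho,\tag{8}$$
where $\rho=O(\sqrt{\log K/K})$.

For a cell $z$, let $x^z$ consist of the other cells with the same first coordinate. Introduce a *main state* $\langle x\rangle$ for each entry $x$ of the list $\emptyset,(x_i)_{i\in[K]},(x^z)_{z\in\Gamma}$. Also introduce gates $G_i$, at which each free action $z\in x_i$ moves to $\langle x^z\rangle$.

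At a main state, free actions give reward zero and lead to $\bot$. A codeword $a$ has the following transitions.

- For each $i$ and each $h$ with $c_h>0$, move to $\langle x_i\rangle$ with probability $m_hf_{a,h}(x_i)/K$, where $m_h=2c_h/(\ell\gamma p_0)$.
- For each $i$ and each $h$ with $c_h\le0$, move to $G_i$ with probability $m_hf_{a,h}(x_i)/K$, where $m_h=2|c_h|/(\ell\gamma^2p_0)$.
- Move to the parity gate $(i,y)$ with probability $(1+\beta_\theta(a)y\zeta_i)/(4K)$.
- Move to $\bot$ with the remaining probability.

Our choice of $\ell$ gives $\sum_hm_h\le1/4$, so the first two items have total probability at most $1/2$. Let $m_0=\gamma^2\sum_{h:c_h\le0}m_h$. The reward for a codeword $a\ne\theta$ is deterministic:
$$r(\langle x\rangle,a)=-\eta\,(1+|a\cap x|+m_0)-\gamma v_0/2.\tag{9}$$
The tilts $\beta_\theta(a)$ and the rewards for $a=\theta$ are chosen in Lemma 5. The designated state is $\langle\emptyset\rangle$.

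## 5 Conclusion

With a generative model and polynomially many state-action pairs, the sample complexity of the linear $Q^*/V^*$ problem grows as a power of $D$ strictly between one and two. The excess over the bandit rate is caused by unknown transitions and essentially disappears at high accuracy. It remains open to find the exact exponent in $[5/4,3/2]$, and to attain a subquadratic bound in polynomial time.

# Supplementary Materials

## 6 Preliminary Lemmas

The random variables in the statements of this section take finitely many values. The first lemma converts small information into small bias.

**Lemma 1.** *Let $Y'$ have the law of $Y$ and be independent of $W$. If $|g|\le b$, then*
$$\mathbb E\big(\mathbb E[g(W,Y)-g(W,Y')\mid W]\big)^2\le2b^2I(W;Y).$$

*Proof.* The inner expectation is at most $2b$ times the total variation distance between the law of $Y$ given $W$ and the law of $Y$, in absolute value. Apply Pinsker's inequality and average over $W$. ∎

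**Lemma 2.** *Let the targets $W_j$ be functions of $M$ and the initial history $\mathcal H_0$. There is a deterministic time $t<n$ at which the expected largest score in* Query *is at most $\frac1n\sum_jw_j\mathrm{Ent}(W_j\mid\mathcal H_0)$.*

*Proof.* At time $t$ the expected largest score equals $\sum_jw_jI(W_j;Y_{t+1}\mid\mathcal H_t)$, where $Y_{t+1}$ is the next observation. By the chain rule, the sum over $0\le t<n$ is at most $\sum_jw_j\mathrm{Ent}(W_j\mid\mathcal H_0)$. ∎

The next lemma rests on the Gaussian proof of the dual Sudakov inequality (see Ledoux and Talagrand, 1991).

**Lemma 3.** *Let $X$ take values in a subspace of $\mathbb R^N$ of dimension at most $m$, with $\max_p\mathbb EX_p^2\le\sigma^2$. Then $\mathbb E\|X\|_\infty^2\le m\sigma^2$. Moreover, for every $\alpha>0$ there is a function $\widehat X$ of $X$ with $\|\widehat X-X\|_\infty\le\alpha$ and*
$$\mathrm{Ent}(\widehat X)\le\log(6(m+1))+16(m+1)\sigma^2\log(2N)/\alpha^2.$$

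*Proof.* Assume $\sigma>0$. Let $\Sigma=\mathbb EXX^{\mathrm T}$ and $g=(\Sigma^\dagger)^{1/2}X$. Then $X=\Sigma^{1/2}g$ and $\mathbb E\|g\|_2^2\le m$. The rows of $\Sigma^{1/2}$ have norm at most $\sigma$, which proves the first claim.

Define the seminorm $|v|_*=\|\Sigma^{1/2}v\|_\infty$. Its standard Gaussian mean is at most $\mu=\sigma\sqrt{2\log(2N)}$. Hence the symmetric set $F=\{|v|_*\le2\mu\}$ has Gaussian measure at least $1/2$. By symmetry, each translate $z+F$ has measure at least $\frac12\exp(-\|z\|_2^2/2)$.

Suppose points $v_i$ in the Euclidean ball of radius $R$ satisfy $|v_i-v_j|_*>\alpha$ for $i\ne j$. The sets $(4\mu/\alpha)v_i+F$ are disjoint, so there are at most $2\exp(8\mu^2R^2/\alpha^2)$ such points. A maximal family is an $\alpha$-cover of the ball.

Let $\kappa=\lfloor\|g\|_2^2\rfloor+1$. Round $g$ to a point $\hat g$ of the cover for radius $\sqrt\kappa$, and set $\widehat X=\Sigma^{1/2}\hat g$. Then
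$$\mathrm{Ent}(\widehat X)\le\mathrm{Ent}(\kappa)+\log2+8\mu^2\,\mathbb E\kappa/\alpha^2.$$
Finally, $\mathbb E\kappa\le m+1$, and a positive integer variable satisfies $\mathrm{Ent}(\kappa)\le1+\log\mathbb E\kappa$. ∎

## 7 Proofs of the Main Theorems

### 7.1 Proof of Theorem 1

Write $r(p)=\langle\phi_p,w\rangle$ with known vectors $\phi_p$ spanning $\mathbb R^m$, where $m\le D$. By Kiefer and Wolfowitz (1960), there is a distribution on pairs whose moment matrix $\Sigma$ satisfies $\phi_p^{\mathrm T}\Sigma^{-1}\phi_p\le m$ for all $p$.

Draw $p'$ from this distribution and observe its reward $R$. Then $\phi_p^{\mathrm T}\Sigma^{-1}\phi_{p'}R$ has mean $r(p)$, and both its absolute value and its second moment are at most $m$. By Bernstein's inequality and a union bound, averaging $O(H^2D\log(2N)/\epsilon^2)$ draws estimates $r$ uniformly within $\epsilon/H$ with probability $3/4$. Solving (1) with this estimate gives error at most $\epsilon$. ∎

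### 7.2 Proof of Theorem 2

Let $L=\log(4NHn)$, and note that $D\le2N$. Given the history, let $Y_p=(R,s')$ be a fresh observation from $M$. Let $Y_p'=(R',s'')$ be drawn from the posterior predictive law, independently of $M$. By (1) and (2),
$$e(p)=\mathbb E\big[R-R'+\gamma V^*(s')-\gamma V^*(s'')\mid M,\mathcal H\big].\tag{10}$$

**Lemma 4.** *(i) For $0<\alpha\le H$, the summary $\Phi(\mathrm{Compress}(e,\alpha/H))$ formed after the first phase has cost at most $CL+CL^2H^4D^2/(n\alpha^2)$.*

*(ii) For $i\ge2$, let $E_i$ be the cost of $Z_i$ when it is formed, and put $F_i=E_i+1+D^2/n$. At the end of phase $i$,*
$$\mathbb E\max_p\mathbb E[X_i(p)^2\mid\mathcal H]\le CL^4H^4F_i/n.$$

*Proof.* (i) Condition on the history, and put $g(Z_1,Y_p)=R+\gamma\max_{a'}Z_1(s',a')$. Then $|g|\le H$. By (4) and (10), $e(p)$ is within $6/n$ of $\mathbb E[g(Z_1,Y_p)-g(Z_1,Y_p')\mid Z_1]$. Lemma 1 gives
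$$\mathbb E[e(p)^2\mid\mathcal H]\le4H^2I(Z_1;Y_p)+72/n^2.$$
Since $\mathrm{Ent}(Z_1)\le DL$, Lemma 2 yields
$$\mathbb E\max_p\mathbb E[e(p)^2\mid\mathcal H]\le CH^2DL/n.$$
Apply Lemma 3 with $m=D+1$ for each history, and average.

(ii) Let $V_j(s)=\max_{a'}U_j(s,a')$ and $\Delta_j=V_j-V_{j-1}$. Then $V_0=0$, $\|\Delta_j\|_\infty\le3\alpha_j$ and $\|V^*-V_J\|_\infty\le1/n$. Conditionally on the history, (10) gives
$$X_i(p)=\mathbb E[R-R'\mid Z_i]+\gamma\sum_{j=1}^J\mathbb E[\Delta_j(s')-\Delta_j(s'')\mid Z_i]+\xi,\qquad|\xi|\le2/n.$$
Apply Lemma 1 to the reward term with $W=Z_i$. For the $j$th summand, Jensen's inequality lets us refine the conditioning to $W=(Z_i,U_{j-1},U_j)$. This variable determines $\Delta_j$, so Lemma 1 bounds the second moment by $18\alpha_j^2I(W;Y_p)$. By Cauchy–Schwarz,
$$\mathbb E[X_i(p)^2\mid\mathcal H]\le(J+2)\big(\mathrm{score}(p)+4/n^2\big).$$

By (i), $\alpha_j^2$ times the cost of $U_j$ is at most $CL^2H^4(1+D^2/n)$. Also $\sum_{j\ge1}\alpha_j^2\le H^2/3$. The weighted entropy of all targets is therefore at most
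$$8H^2E_i+CJL^2H^4(1+D^2/n).$$
Lemma 2 and $J\le CL$ finish the proof. ∎

**Proof of Theorem 2.** Set $a=\epsilon/(2(5H)^{T-1})$ and
$$\lambda=C_1L^5H^4D/(na^2),\qquad G=C_1L+D^2/n,$$
where $C_1$ is a sufficiently large constant. Lemma 4(i) gives $F_2\le\lambda D+G$.

Given the history, $X_i$ lies in the same subspace as $e$, of dimension at most $D+1$. Since $a_i\ge a$, Lemmas 3 and 4(ii) give
$$F_{i+1}\le\lambda F_i+G,\qquad\mathbb E\|X_T\|_\infty^2\le\lambda a^2F_T.$$
If $\lambda\le1/2$, then $F_T\le\lambda^{T-1}D+2G$. Markov's inequality now gives
$$\mathbb P(\|X_T\|_\infty>a)\le\lambda^TD+2\lambda G.$$
We have $\lambda\le1/2$, and the right side is at most $1/4$, once
$$n\ge CL^6\big(H^4D^{1+1/T}/a^2+H^2D^{3/2}/a\big).$$
Outside this event, (3) and (4) give
$$\|\Phi(0)-Q^*\|_\infty\le H(4a_T+a)\le5Ha_T=\epsilon/2.$$
Round the output to a fixed grid of mesh $\epsilon/2$ in $[-H,H]^N$. The error is then at most $\epsilon$, and the number of queries is at most $Tn$.

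It remains to remove the prior. There are finitely many deterministic algorithms that make at most $Tn$ queries and output a grid point. Associate with each admissible MDP its vector of failure probabilities, indexed by these algorithms. We have shown that every convex combination of such vectors has a coordinate at most $1/4$. The same holds on their closed convex hull, which is compact. By the minimax theorem, some distribution over algorithms fails with probability at most $1/4$ on every admissible MDP. ∎

### 7.3 Proof of Theorem 3

We use the notation of Section 4. The first lemma completes the construction.

**Lemma 5.** *Equation (7) holds. The tilts and the rewards for $\theta$ can be chosen so that the MDP belongs to the action-feature model and, for every codeword $a$,*
$$Q^*(\langle x\rangle,a)=\eta\big(2|a\cap\theta|/\ell-1-|a\cap x|\big).\tag{11}$$
*Moreover, $|\beta_\theta(a)|\le\beta$ for a number $\beta$ with $\Lambda:=n\beta^2=o(B)$.*

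*Proof.* The bit state $(b,g,y)$ has value $\gamma^k\alpha\mathbf 1[w_b(g)=y]$. The comparison gate $(b,w)$ has value $\gamma^{k+1}\alpha$ times the fraction of coordinates on which $w$ and $w_b$ agree. For $w=(u,y)$, block $\pi^{-1}(u)$ has $t+\mathbf 1[\sigma_u=y]$ agreements, and every other block has at most $t$. The slot therefore has value
$$\gamma^{2k+1}\alpha\,\frac{t+\mathbf 1[\sigma_u=y]}{t+1}.$$
At the parity gate $(i,y)$, the best pattern matches $k-1+\mathbf 1[\zeta_i=y]$ of the $k$ signs. This proves (7).

Take (11) as a candidate solution, with value zero for free actions. The expression is negative for $a\ne\theta$, because $\ell\ge2k$. For $a=\theta$ it equals $\eta(1-|\theta\cap x|)$. The candidate values are thus
$$V(\langle x\rangle)=\eta\mathbf 1[x\cap\theta=\emptyset],\qquad V(\langle x^z\rangle)=\eta\mathbf 1[z\in\theta],\qquad V(G_i)=\gamma\eta\mathbf 1[x_i\cap\theta\ne\emptyset].$$

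Let $a\ne\theta$ and $u=|a\cap\theta|\le k-1$. By (8) and (5), the transitions to main states and to the gates $G_i$ contribute
$$\frac{2\eta}\ell\sum_hc_h(h/k)^u+\eta m_0+b_\theta(a)=\frac{2\eta u}\ell+\eta m_0+b_\theta(a)$$
to $\gamma PV$, where $|b_\theta(a)|\le\eta\rho$. The parity gates contribute $\frac\gamma2(v_0+v_1\beta_\theta(a))$. Set
$$\beta_\theta(a)=-2b_\theta(a)/(\gamma v_1).$$
Adding the reward (9) then gives exactly (11).

For $a=\theta$, set the tilt to zero and choose the deterministic reward that makes (1) hold. All rewards at main states have absolute value at most $\eta(\ell+2)+\alpha\le1$.

Take $\beta=2\eta\rho/(\gamma v_1)$. By (6), $\alpha^{-2}\le2q^3n/K$, so
$$\Lambda=O\big(\epsilon^2n^2q^3\log^3K/K^2\big)=O\big(B\log^3K/q\big)=o(B).$$
In particular $\beta<1$, and the transition probabilities are valid. The candidate solves (1), so it equals $Q^*$.

Finally, at every state, the restriction of $Q^*$ to codewords is affine in $\mathbf 1_a$. Since $|a|=\ell$, it is also linear in $\mathbf 1_a$. Values on free actions are unrestricted by the features. ∎

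Let $B_0=\lceil Bq^{-1/3}\rceil$. Consider the following *auxiliary data*:

- all addresses $u_{i,h}$;
- a uniformly random list of $B_0$ distinct elements $u\in\{\pm1\}^t$, with their signs $\sigma_u$;
- $n$ conditionally independent samples $(i,y)\in[K]\times\{\pm1\}$.

Under $\mathsf H_1$ each sample has law $(1+\beta y\zeta_i)/(2K)$. Under $\mathsf H_0$ each sample is uniform.

**Lemma 6.** *The laws of the auxiliary data under $\mathsf H_0$ and $\mathsf H_1$ have total variation distance $o(1)$.*

*Proof.* Let $\sigma'$ agree with $\sigma$ on the list and be resampled elsewhere. Define $\zeta'$ from $\sigma'$ and the same addresses. The second moment of the likelihood ratio is
$$1+\chi^2=\mathbb E\Big(1+\frac{\beta^2}K\sum_i\zeta_i\zeta_i'\Big)^n\le\mathbb E\exp\Big(\frac\Lambda K\sum_i\zeta_i\zeta_i'\Big).$$
Put $\omega=\langle\sigma,\sigma'\rangle/B$. Given $\sigma$ and $\sigma'$, the products $\zeta_i\zeta_i'$ are independent signs with mean $\omega^k$. Hoeffding's lemma bounds the right side by $\exp(\Lambda^2/(2K))\,\mathbb E\exp(\Lambda\omega^k)$.

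Write $\omega=B_0/B+\xi$, where $B\xi$ is a sum of $B-B_0$ independent uniform signs. Then
$$|\omega|^k\le2^k\big((B_0/B)^k+\xi^2\big),\qquad(B_0/B)^k=O(q^{-k/3})=O(1/K).$$
The variable $\xi$ is subgaussian with variance proxy $1/B$. Hence $\mathbb E\exp(s\xi^2)\le(1-2s/B)^{-1/2}$ for $0\le s<B/2$, and
$$1+\chi^2\le\exp\Big(\frac{\Lambda^2}{2K}+O\Big(\frac\Lambda K\Big)\Big)\Big(1-\frac{2^{k+1}\Lambda}B\Big)^{-1/2}.$$
This is $1+o(1)$, because $\Lambda=o(B)$ and $K=B^2$. ∎

Let $\mathsf W_\theta$ be the random environment of Section 4 with secret $\theta$, modified so that (9) is used for $a=\theta$ as well. Let $\mathsf W_0$ be the same environment with all tilts zero. It does not depend on $\theta$.

**Lemma 7.** *For any algorithm making at most $n$ queries, its transcripts in $\mathsf W_\theta$ and $\mathsf W_0$ have total variation distance $o(1)$, uniformly in $\theta$ and in the algorithm.*

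*Proof.* First, we couple the rewards. Give each leaf two tapes of $\pm1$ rewards: a blank tape with mean zero and a marked tape with mean $\alpha$. Successive queries at a leaf read successive entries of the appropriate tape. By Pinsker's inequality, the tapes can be coupled so that their first $\tau$ entries agree except with probability $\alpha\sqrt\tau=1/q$. Do this independently for all leaves.

Block $b$ is *opened* at time zero if this coupling fails at one of the $2(t+1)$ leaves $(b,\cdot,\cdot,j_b)$. Otherwise it is opened when one of those leaves is about to answer its $(\tau+1)$st query. Until it is opened, a block answers exactly as its blank tapes do, whatever its word.

Second, we count the opened blocks in either environment. In expectation, at most $2(t+1)B/q$ are opened at time zero. Call $(b,j)$ *probed* once some leaf $(b,\cdot,\cdot,j)$ receives more than $\tau$ queries. At most $n/\tau\le K/q$ pairs are probed. So at most $B/\sqrt q$ blocks have more than $B/\sqrt q$ probed positions.

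Now fix $b$, and consider the run in which block $b$ always uses its blank tapes. This run is independent of $j_b$ and agrees with the actual run until $b$ is opened. Hence $b$ is opened by one of its first $\lfloor B/\sqrt q\rfloor$ probes with probability at most $1/\sqrt q$. The expected number of opened blocks is thus at most
$$2(t+1)B/q+2B/\sqrt q=o(B_0).$$
By Markov's inequality, at most $B_0$ blocks are opened with probability $1-o(1)$.

Third, we simulate the run from the auxiliary data. The simulator knows $\theta$ and draws the tapes and the positions $j_b$ itself.

- It answers queries at gates using the addresses.
- When a transition from a main state enters a parity gate, it takes the next sample $(i,y)$. It keeps $y$ with probability $(1+\beta_\theta(a)/\beta)/2$ and flips it otherwise. This produces tilt $\beta_\theta(a)$ under $\mathsf H_1$ and tilt zero under $\mathsf H_0$.
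- When a block is opened, it assigns that block the next entry $(u,\sigma_u)$ of the list as its word.

All other answers are independent of the hidden variables. The last rule reproduces the correct joint law. Indeed, $\pi$ is independent of all other randomness, and the run never depends on $\pi(b)$ before $b$ is opened. Its values in order of opening therefore form a uniformly random list without repetition.

Unless the list runs out, the same simulator produces $\mathsf W_\theta$ from $\mathsf H_1$ and $\mathsf W_0$ from $\mathsf H_0$. Lemma 6 and data processing complete the proof. ∎

**Proof of Theorem 3.** By (11), $Q^*(\langle\emptyset\rangle,\theta)=3\epsilon$, and every other action has nonpositive value at that state. An $\epsilon$-accurate estimate therefore has $\theta$ as its greedy action. A policy that is $\epsilon$-optimal there plays $\theta$ with probability at least $2/3$. In either case, a successful algorithm identifies $\theta$.

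Let $\mathcal E_\theta$ be the event that the algorithm queries the action $\theta$ or returns it as its guess. The true instance and $\mathsf W_\theta$ agree until $\theta$ is queried, so they give $\mathcal E_\theta$ the same probability. By Lemma 7, the success probability averaged over the random instance is at most
$$q^{-k}\sum_\theta\mathbb P_{\mathsf W_0}(\mathcal E_\theta)+o(1)\le\frac{n+1}{q^k}+o(1)=o(1).$$
For large $S$, some instance therefore has success probability at most $1/10$. Since $n\ge S^{5/4-\delta}/\epsilon$, the theorem follows. ∎
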